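# How Deep Can a Prediction-Augmented Tree Grow? A Sharp Threshold for Reliable Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference combines a small labeled sample, a large unlabeled sample and a pre-trained predictor into a confidence interval. The PART estimator of Kher, Oikonomou and Zampetakis shortens this interval by fitting a greedy tree to the residuals, and it reuses the same labels for inference. Its coverage guarantee holds at fixed depth. Reaching the smallest possible variance requires the depth to grow.

We determine how far it can grow. For an open set of smooth models with $d\ge2$ relevant features, we show that PART with $L$ leaves and a fine threshold grid has a selection bias of exact order $(L^{1-1/d}/n)^{2/3}$, and we compute the leading term. Below the depth that is optimal for prediction, the interval has nominal asymptotic coverage if and only if $L=o(n^{d/(4d-4)})$. For $d\ge3$, coverage tends to zero beyond this threshold, and PART eventually becomes polynomially less accurate than the labeled sample mean. We then show that the original regularity conditions alone permit no growth of the depth, however slow.

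## 1 Introduction

Machine learning predictions can stand in for expensive measurements only if their errors are corrected with trusted labels. Prediction-powered inference (PPI) [1] and its refinement PPI++ [2] make this correction with one global average of $n$ labeled residuals. Kher, Oikonomou and Zampetakis [14] observed that extra computation can improve the correction. Their *Prediction-Augmented Residual Tree* (PART) partitions the feature space, averages the residuals in each leaf, and weights the leaves using $N\gg n$ unlabeled points. Each split is chosen to minimize the estimated variance of the result.

PART sets no labels aside for choosing the tree. The analysis in [14] justifies this when the depth is fixed, because the fitted tree then settles on a deterministic one. At fixed depth, however, the leaves do not shrink, and some predictable variation in the residuals remains in the variance. Deeper trees remove it at little computational cost. This leads to the problem we study.

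> ***Question:*** *How fast can the depth of PART grow with $n$ before its confidence interval stops being valid?*

Experience with regression adjustment suggests that $L$ fitted parameters cause a bias of order $L/n$, which would allow $L=o(\sqrt n)$ leaves [5]. We show that the true limit is polynomially smaller once there are three relevant features.

### 1.1 Our Contributions

**A Sharp Threshold.** We consider a binary residual whose mean is a smooth, nearly affine function of $d$ uniform features. In this model the best population split is unique at every node. Theorem 1 gives the selection bias of PART to first order. It equals the standard error, up to constants, at

$$L^*=n^{d/(4d-4)}$$

leaves. This is $n^{3/8}$ for $d=3$, and the exponent decreases to $1/4$ as $d$ grows. For these models, the guarantee of [14] therefore extends from a constant number of leaves to $o(L^*)$ leaves, and no further (Corollary 2). Near the depth that is optimal for prediction, the error of PART approaches $n^{-2/(d+2)}$, while its interval still has length of order $n^{-1/2}$.

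**The Source of the Bias.** The variance-minimizing criterion contains a multiple of the change that a split makes to the estimate. Minimizing it pushes the estimate in the same direction at every node. The leading bias term disappears if the ordinary CART criterion is used instead (Proposition 3).

**No Universal Growth Rate.** Given any depth budget tending to infinity, we construct one distribution on four features that satisfies the assumptions of [14] at every fixed depth. Its coverage nevertheless approaches zero at depths within the budget (Theorem 4).

Our lower bounds concern the PART algorithm, not all estimators. They are consistent with the fixed-depth theorem of [14]. Appendix A discusses related work.

## 2 Preliminaries

*Notation.* A box is a product of intervals, and $|B|$ is its volume. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$, where $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ may change between lines and do not depend on $n$, the depth or the node. We write $a\asymp b$ if $cb\le a\le Cb$.

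*Brownian Motion with Parabolic Drift.* Let $\mathbb W$ be a two-sided standard Brownian motion. The variable $\max_t\{\mathbb W(t)-t^2\}$ has a finite second moment and mean $\mathfrak m\approx0.7907$ [12]. For $\sigma,\beta>0$, Brownian scaling gives

$$\max_t\{\sigma\mathbb W(t)-\beta t^2\}\overset{d}{=}(\sigma^4/\beta)^{1/3}\max_t\{\mathbb W(t)-t^2\}.\tag{1}$$

*Strong Approximation.* For each $l\ge1$, the empirical distribution function $F_l$ of $l$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that, with absolute constants and for all $x>0$ [16],

$$\Pr\Big(\sup_u\big|l(F_l(u)-u)-\sqrt l\,\mathbb B(u)\big|>C\log l+x\Big)\le Ce^{-cx}.\tag{2}$$

### 2.1 Model

The features $X=(X^{(0)},\dots,X^{(d)})$ are uniform on $[0,1]^{d+1}$. The predictor is $f(x)=x^{(0)}$, and

$$Y=\lambda f(X)+R,\qquad R\mid X\sim\operatorname{Bernoulli}(\pi(X)).$$

Here $\lambda\in\mathbb R$ is fixed and $\pi$ depends only on coordinates $1,\dots,d$. When $\lambda=1$, the predictor is exact except for an error whose probability varies with the features. When $\lambda=0$, the labels themselves are binary. The population PPI++ coefficient is $\lambda$, so $R$ is the population residual.

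We observe $n$ independent copies of $(X,Y)$ and, independently, $N$ copies of $X$. The target is $\mu=\mathbb E[Y]$. We write $\pi_B$ for the average of $\pi$ over a box $B$, and $v=\mathbb E[\pi(X)(1-\pi(X))]$ for the part of the variance that the features cannot explain.

### 2.2 The PART Estimator

We use the algorithm of [14] without modification. It computes

$$\hat\lambda=\frac{\widehat{\operatorname{Cov}}_n(Y,f(X))}{(1+n/N)\widehat{\operatorname{Var}}_{n+N}(f(X))},\qquad r_i=Y_i-\hat\lambda f(X_i).$$

For a box $B$, let $\hat p_B$ and $\tilde p_B$ be the fractions of labeled and unlabeled points in $B$. Let $\bar r_B$ and $\hat\sigma_B^2$ be the mean and the unbiased sample variance of its residuals.

The candidate thresholds in each coordinate are the unlabeled empirical quantiles at prescribed levels. A cut $(k,s)$ divides a node $A$ into $A_-=A\cap\{x^{(k)}\le s\}$ and $A_+=A\setminus A_-$. It is admissible if both children contain at least $m$ labeled points, where $m\ge2$ is fixed. PART selects the admissible candidate minimizing

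$$V(k,s)=\sum_{B\in\{A_-,A_+\}}\frac{\tilde p_B^2}{\hat p_B}\,\hat\sigma_B^2,$$

which is $n$ times its *Variance-Minimizing Split* (VMS) criterion. Ties are broken in a fixed order. The recursion stops at depth $D$ or when no cut is admissible. Summing over the leaves of the resulting tree $T$,

$$\hat\mu_T=\frac{\hat\lambda}{N}\sum_{i=1}^Nf(\widetilde X_i)+\sum_B\tilde p_B\bar r_B,\qquad \hat\sigma_T^2=\frac1n\sum_B\frac{\tilde p_B^2}{\hat p_B}\hat\sigma_B^2.$$

The reported interval is $I_{n,D}=[\hat\mu_T-z\hat\sigma_T,\ \hat\mu_T+z\hat\sigma_T]$.

Theorem 1 of [14] states that $\Pr(\mu\in I_{n,D})\to1-\alpha$ when $D$ and the quantile levels are fixed and $n/N\to0$. In our model its regularity conditions reduce to two requirements. The population criterion must have a unique minimizer among the candidates at each splitting node, and the within-leaf residual variance must be positive.

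## 3 Our Results

### 3.1 Smooth Models: *The Exact Selection Bias*

**Assumption 1 (Smooth residuals and growing depth).** Fix $d\ge2$ and $\varepsilon>0$.

(i) There is an affine function $\pi_0(x)=\beta_0+\sum_{k=1}^d\beta_kx^{(k)}$ with values in $(0,1/2)$. Its slopes are positive, and no ratio $\beta_k/\beta_l$ with $1\le k<l\le d$ is an integer power of two. We have $\|\pi-\pi_0\|_{C^3}\le\eta$, where $\eta>0$ is a sufficiently small constant depending only on $\pi_0$.

(ii) We have $N\ge n^{3/2}$. The quantile levels are $i/(K+1)$ for $1\le i\le K$, with $K\ge n^{1/3}$.

(iii) The depth $D$ tends to infinity, and $L:=2^D\le n^{d/(d+2)-\varepsilon}$.

Condition (i) covers a neighborhood of almost every increasing affine model with values in $(0,1/2)$. Some growth of the grid in (ii) is needed, because a fixed grid supports only boundedly many leaves. For comparison, the experiments in [14] use $K=19$ with $n^{1/3}\le10$. Condition (iii) reaches almost to $n^{d/(d+2)}$, the number of cells that balances approximation and estimation error when predicting $R$.

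Let $T^0$ be the population greedy tree of depth $D$, with all real thresholds allowed. Lemma 5 shows that it is unique and that all its nodes at a given level are cut in the same coordinate. For an internal node $A$ of $T^0$ cut in coordinate $k$, define:

- $w_A$, the length of $A$ in coordinate $k$, and $a_A=|A|/w_A$, the area of the cut;
- $b_A$, the value of $\partial_k\pi$ at the center of $A$;
- $\Lambda_A=2^{-\ell}b_Aw_A$, where $\ell$ counts the cuts in coordinate $k$ on a path from $A$ to a leaf, including the cut of $A$.

Thus $\Lambda_A$ approximates the difference in mean residual between two leaves that face each other across the cut. Set

$$\mathcal B_n=\frac{4\mathfrak m}{3}\,n^{-2/3}\sum_{A\text{ internal in }T^0}\Lambda_A(1-2\pi_A)\left(\frac{4a_A}{b_A(1-3\pi_A+3\pi_A^2)}\right)^{1/3}.\tag{3}$$

**Theorem 1 (Selection bias of PART).** *Under Assumption 1, $\mathcal B_n\asymp(L^{1-1/d}/n)^{2/3}$, and*

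$$\hat\mu_T-\mu=\frac1n\sum_{i=1}^n\big(R_i-\pi(X_i)\big)-\mathcal B_n+o_p\big(n^{-1/2}+\mathcal B_n\big),\qquad n\hat\sigma_T^2\xrightarrow{p}v.$$

Appendix B explains where the bias comes from, and Appendix C proves the theorem. The expansion determines the coverage at every depth in the stated range.

**Corollary 2 (Critical number of leaves).** *Under Assumption 1, let $L^*=n^{d/(4d-4)}$ and $\gamma_n=\sqrt{n/v}\,\mathcal B_n$. Then*

$$\Pr(\mu\in I_{n,D})=\Phi(\gamma_n+z)-\Phi(\gamma_n-z)+o(1),\qquad \gamma_n\asymp(L/L^*)^{2(d-1)/(3d)}.$$

*The coverage tends to $1-\alpha$ if and only if $L/L^*\to0$. It tends to zero if and only if $L/L^*\to\infty$.*

*Proof.* The order of $\gamma_n$ follows from that of $\mathcal B_n$. Along subsequences where $\gamma_n$ has a finite limit, the coverage formula follows from the central limit theorem and Slutsky's theorem. Along subsequences where $\gamma_n\to\infty$, the studentized error tends to $-\infty$ in probability. Finally, $\Phi(\gamma+z)-\Phi(\gamma-z)$ decreases strictly from $1-\alpha$ to $0$ on $[0,\infty)$. ∎

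For $d=2$, the interval is valid throughout the range of Assumption 1. For $d\ge3$ and small $\varepsilon$, the threshold lies strictly inside that range. At its upper end the error of PART is $n^{-2/(d+2)-O(\varepsilon)}$, whereas PPI++ and the labeled sample mean have error $O_p(n^{-1/2})$.

The next result attributes the bias to the splitting rule.

**Proposition 3 (Other choices of tree).** *Under Assumption 1, the following hold.*

*(a) If $T$ is replaced by $T^0$, the coverage tends to $1-\alpha$.*

*(b) If the cuts minimize the within-child residual sum of squares, as in CART, the conclusions of Theorem 1 hold with the term $-\mathcal B_n$ deleted. In particular, the coverage tends to $1-\alpha$ even when $L\asymp L^*$.*

### 3.2 General Models: *No Growth Rate Is Safe*

One might hope that the assumptions of [14] alone allow some very slow growth, such as $D\le\log\log n$. They do not.

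**Theorem 4 (Fixed depth cannot be relaxed in general).** *Let $\overline D_n\to\infty$ and $N=N_n\ge n^{3/2}$. At depth $D$, run PART with the quantile levels $i2^{-D-1}$, $0<i<2^{D+1}$. There is a single distribution in the model of Section 2.1, with $d=3$, that satisfies the regularity conditions of [14] for every fixed $D\ge1$, and for which*

$$\liminf_{n\to\infty}\ \min_{1\le D\le\overline D_n}\Pr(\mu\in I_{n,D})=0.$$

The proof is in Appendix D.

## A Related Work

**Stratified Prediction-Powered Inference.** Fisch et al. [11] use strata fixed in advance. The closest result to ours is the fixed-depth theorem of [14], and Step 1 of our proof follows its decomposition of the estimator. In survey sampling, McConville and Toth [17] prove consistency of tree-based post-stratification under a condition that limits the dependence between the partition and the sample. Their result does not address coverage.

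**Reusing the Sample.** Overfitting bias is the standard reason for cross-fitting [9], and stability of the learner is a sufficient condition for dispensing with it [8]. Simulations show severe undercoverage when forests are fitted in-sample [13]. For first-stage linear regression, the bias becomes visible at about $\sqrt n$ covariates [5]. We know of no earlier exact bias or sharp coverage threshold for a mean estimated with a greedy tree of growing depth. The positive half of Corollary 2 also needs more than a uniform bound over trees. Such a bound gives a remainder of order at least $L^{-1/d}\sqrt{L/n}$, which is never $o(n^{-1/2})$ when $d\ge2$.

**Asymptotics of Greedy Splits.** Cube-root limits [15] for split points at fixed depth are due to Bühlmann and Yu [4] and Banerjee and McKeague [3]. We borrow their approximation of a split criterion by a parabola plus Brownian motion. The constant $\mathfrak m$ appears in classical second-order expansions of expected maxima [10, 12]. Our task is to find how the errors in all $L-1$ dependent thresholds add up in the estimate. The lower bounds of [6, 7] concern pointwise and uniform accuracy and arise from cuts near the edge of a node. Every cut in our models is nearly balanced.

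## B Motivating Calculation

Fix a node $A$ and a cut. Let $\hat u=\hat p_{A_-}/\hat p_A$ and $\tilde u=\tilde p_{A_-}/\tilde p_A$. Let $S_A,S_-,S_+$ be the residual variances in $A,A_-,A_+$, each normalized by the number of points. Apart from Bessel's correction and the factor $\tilde p_A^2/\hat p_A$, the criterion $V$ equals

$$Q=\frac{\tilde u^2}{\hat u}S_-+\frac{(1-\tilde u)^2}{1-\hat u}S_+.$$

Expanding around $\tilde u=\hat u$ and decomposing the variance gives the identity

$$\begin{aligned}Q={}&S_A-\hat u(1-\hat u)(\bar r_+-\bar r_-)^2+2(\hat u-\tilde u)(S_+-S_-)\\&+(\hat u-\tilde u)^2\Big(\frac{S_-}{\hat u}+\frac{S_+}{1-\hat u}\Big).\end{aligned}\tag{4}$$

The first two terms form the CART criterion.

Making the cut changes the estimate by exactly $\tilde p_A(\hat u-\tilde u)(\bar r_+-\bar r_-)$. For binary residuals, $S_+-S_-=(1-\bar r_--\bar r_+)(\bar r_+-\bar r_-)$. When the mean residuals are below $1/2$, the third term of (4) is therefore a positive multiple of this change. Among cuts of similar quality, PART prefers those that lower its estimate.

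## C Smooth Models: Analysis

Assumption 1 is in force throughout this appendix.

### C.1 The Population Tree

Define reference side lengths by $h_{0,k}=1$ for $1\le k\le d$. At level $j$, let $k(j)$ maximize $\beta_kh_{j,k}$, and halve that side to obtain the lengths $h_{j+1,k}$.

The ratio of the largest to the smallest $\beta_kh_{j,k}$ never exceeds the maximum of $2$ and its initial value. Hence $h_{j,k}\asymp h_j:=2^{-j/d}$. Each ratio $\beta_kh_{j,k}/(\beta_lh_{j,l})$ lies in $(\beta_k/\beta_l)2^{\mathbb Z}$, so the maximizer wins by a factor of at least $1+c$.

Fix a small $c_0>0$. A box is *$j$-regular* if its zeroth side is $[0,1]$ and its $k$th side has length within a factor $1\pm c_0$ of $h_{j,k}$ for all $k\ge1$. The distance between two boxes is the largest difference between corresponding endpoints of their sides.

For a cut $(k,s)$ of $A$, put

$$u=|A_-|/|A|,\qquad \Delta=\pi_{A_+}-\pi_{A_-},\qquad G(k,s)=u(1-u)\Delta^2.$$

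The population criterion is $|A|\{\pi_A(1-\pi_A)-G(k,s)\}$, so the population tree maximizes $G$.

**Lemma 5.** *If $c_0$ and then $\eta$ are small enough, the following hold for all $j$-regular boxes $A,A'$.*

*(a) The gain $G$ has a unique maximizer $(k(j),s^*(A))$, at which $|u-1/2|\le C\eta h_j$. Every cut in another coordinate has gain smaller by at least $ch_j^2$.*

*(b) Let $k=k(j)$, let $w$ be the length of $A$ in coordinate $k$, and let $b$ be any value of $\partial_k\pi$ on $A$. For all $s$, we have $\partial_s^2G\le-c$, $\partial_s^2G=-b^2/2+O(h_j)$ and $2\Delta=bw(1+O(h_j))$.*

*(c) $|s^*(A)-s^*(A')|\le(1+Ch_j)\operatorname{dist}(A,A')$.*

*Moreover, the level-$j$ nodes of $T^0$ are $j$-regular even with $c_0/2$ in place of $c_0$.*

*Proof.* Cuts in coordinate zero have no gain. For $k\ge1$, let $[x_0,x_0+w]$ be the $k$th side of $A$. Let $\pi_\times(t)$ be the average of $\pi$ over the cross-section of $A$ at $x^{(k)}=t$. Then $\Delta=wq(u)$, where

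$$q(u)=\int_0^1\!\int_{uy}^{u+(1-u)y}\pi_\times'(x_0+wt)\,dt\,dy,$$

$$q'(u)=w\int_0^1y\int_{uy}^{uy+1-y}\pi_\times''(x_0+wt)\,dt\,dy.$$

The first region of integration has area $1/2$. Thus $q=\beta_k/2+O(\eta)$ and $q=b/2+O(h_j)$. The second formula gives $|q'|+|q''|\le C\eta h_j$. The formulas also show that $q$ and $q'$ are $C\eta$-Lipschitz in the endpoints of $A$.

Since $G=w^2u(1-u)q(u)^2$, we have $\partial_s^2G=-2q^2+O(\eta h_j)$. This proves (b).

The best fraction $u^*$ in coordinate $k$ is the zero of $(1-2u)q^2+2u(1-u)qq'$. This function has derivative at most $-c$ in $u$ and is Lipschitz in the endpoints. Hence $u^*=1/2+O(\eta h_j)$, and $u^*$ is Lipschitz in the endpoints. Writing $s^*=(1-u^*)x_0+u^*(x_0+w)$ gives (c).

The best gain in coordinate $k$ is $w^2(\beta_k^2/16+O(\eta))$. The gap between the reference values now gives (a).

Finally, by induction, the sides in $T^0$ differ from the reference sides by factors between $\prod_i(1-C\eta h_i)$ and $\prod_i(1+C\eta h_i)$. Both products are $1+O(\eta)$. ∎

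In particular, a level-$j$ node of $T^0$ has $\Lambda_A\asymp h_D$ and $a_A\asymp h_j^{d-1}$. All terms of (3) are positive, and the level sums grow geometrically. Therefore

$$\mathcal B_n\asymp n^{-2/3}Lh_D^{1+(d-1)/3}=(L^{1-1/d}/n)^{2/3}.$$

### C.2 Locating the Fitted Cuts

**Scales.** For $j\le D$, define

$$\delta_j=(nh_j^{d-1})^{-1/3},\qquad \tau_j=\delta_j/h_j,\qquad \kappa_j=h_j^{d-1}\delta_j^2=\sqrt{h_j^{d-1}\delta_j/n}.$$

Here $\delta_j$ will be the error in a level-$j$ threshold, and $\kappa_j$ is the fluctuation of the labeled mass in a slab of that width. We omit the subscript when $j=D$. Assumption 1(iii) and direct calculation give

$$\tau_j\le n^{-c},\qquad \frac1n=h_j\kappa_j\tau_j,\qquad \sqrt{h_j^d/n}=\frac{\kappa_j}{\sqrt{\tau_j}},\qquad Lh\kappa=\delta^2\asymp\mathcal B_n.\tag{5}$$

**A Good Event.** Let $\nu(\psi)$ and $\tilde\nu(\psi)$ be the labeled and unlabeled averages of $\psi$, minus its expectation. With probability tending to one, all boxes $B$ satisfy

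$$|\nu(\psi\mathbf 1_B)|\le C\sqrt{\frac{|B|\log n}{n}}+\frac{C\log n}{n},\qquad\psi\in\{1,R,f,Rf\},\tag{6}$$

and $|\tilde\nu(\psi\mathbf 1_B)|$ is at most $n^{-1/4}$ times this bound for $\psi\in\{1,f\}$. To see this, apply Bernstein's inequality and a union bound to the boxes with endpoints on a grid of mesh $1/n$, or $1/N$ for $\tilde\nu$. Then sandwich an arbitrary box between two grid boxes, using $\psi\ge0$.

Also with probability tending to one, $|\hat\lambda-\lambda|\le n^{-1/2}\log n$, because $n/N\le n^{-1/2}$. Likewise, every point of $[0,1]$ is within $2n^{-1/3}$ of a candidate threshold in each coordinate.

Let $\mathcal E$ be the intersection of these events. Unless stated otherwise, bounds below hold on $\mathcal E$ for large $n$, uniformly over nodes and thresholds. The notation $\widetilde O$ hides fixed powers of $\log n$.

**Linearizing the Criterion.** Let $B$ be a box with $n|B|\ge n^c$, and let $\bar R_B$ be the labeled mean of $R$ in $B$. Given $X\in B$, the variables $R$ and $f(X)$ are independent, so their sample covariance is $\widetilde O((n|B|)^{-1/2})$. Since $r_i=R_i-(\hat\lambda-\lambda)f(X_i)$, it follows that

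$$\hat\sigma_B^2=\bar R_B(1-\bar R_B)+\widetilde O\big(1/(n|B|)\big).$$

Put $v_B=\pi_B(1-\pi_B)$ and $\phi_B=(1-2\pi_B)(R-\pi_B)-v_B$. A first-order Taylor expansion, with remainder controlled by (6), gives

$$\frac{\tilde p_B^2}{\hat p_B}\hat\sigma_B^2=|B|v_B+\nu(\phi_B\mathbf 1_B)+2v_B\tilde\nu(\mathbf 1_B)+\widetilde O(1/n).\tag{7}$$

For the two children of a cut,

$$\phi_{A_-}-\phi_{A_+}=2\Delta\,(R+1-3\bar\pi),\qquad\bar\pi=\tfrac12(\pi_{A_-}+\pi_{A_+}).\tag{8}$$

When the coordinate $k$ is understood, write $\iota_{s,s'}(x)=\mathbf 1\{x^{(k)}\le s\}-\mathbf 1\{x^{(k)}\le s'\}$.

**Lemma 6.** *Let $A$ be $j$-regular with $j<D$. Put $k=k(j)$ and $s^*=s^*(A)$, and let $\Delta^*,\bar\pi^*$ denote the values at $s^*$. If $u\in[1/4,3/4]$ and $y=|s-s^*|/\delta_j$, then*

$$\begin{aligned}V(k,s)-V(k,s^*)={}&|A|\{G(k,s^*)-G(k,s)\}\\&+2\Delta^*\nu\big((R+1-3\bar\pi^*)\mathbf 1_A\iota_{s,s^*}\big)+O\big(n^{-c}(1+y)h_j\kappa_j\big).\end{aligned}\tag{9}$$

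*There is an admissible candidate at $A$. Every minimizing candidate has coordinate $k$ and a threshold $\hat s$ with $|\hat s-s^*|=\widetilde O(\delta_j)$.*

*Proof.* Apply (7) to both children. The child means are Lipschitz in $s$. Replacing the coefficients $\phi_B,v_B$ in the two random terms by their values at $s^*$ therefore costs

$$\widetilde O\big(|s-s^*|\sqrt{h_j^d/n}\big)=\widetilde O(y\sqrt{\tau_j}\,h_j\kappa_j).$$

Now subtract the expansion at $s^*$. By (8), the labeled terms give the second term of (9). The unlabeled terms give $O(h_j)\tilde\nu(\mathbf 1_A\iota_{s,s^*})=\widetilde O(n^{-1/4}(1+y)h_j\kappa_j)$. Together with (5), this proves (9).

Next we exclude unbalanced cuts and the other coordinates. Consider any admissible cut. Put $M=n|A|$ and $\underline u=\min(u,1-u)$, and note that $M^{-1/2}\asymp h_j\tau_j^{3/2}$.

If $\underline uM\le\log^2n$, then $\hat u(1-\hat u)$ and $|\hat u-\tilde u|$ are $\widetilde O(1/M)$. The residuals are bounded and the last term of (4) is nonnegative. Thus $Q\ge S_A-o(h_j^2)$.

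If $\underline uM>\log^2n$, then (6) gives

$$\hat u(1-\hat u)=(1+o(1))u(1-u),\qquad \hat u-\tilde u=\widetilde O\big(\sqrt{\underline u/M}\big),$$

$$\bar r_+-\bar r_-=\Delta+\widetilde O\big((\underline uM)^{-1/2}\big),\qquad S_+-S_-=O(h_j)+\widetilde O\big((\underline uM)^{-1/2}\big).$$

Substituting in (4), and using $\Delta=O(h_j)$, yields

$$Q=S_A-(1+o(1))G+\widetilde O(h_jM^{-1/2}+M^{-1})=S_A-G+o(h_j^2).$$

Bessel's correction can only increase $Q$, and for $u\in[1/4,3/4]$ the increase is $O(1/M)$.

The candidate nearest to $s^*$ has $y\le2$. It is admissible, and its gain is within $o(h_j^2)$ of the maximum. Hence every minimizer also has gain within $o(h_j^2)$ of the maximum. By Lemma 5, it has coordinate $k$ and $u\in[1/4,3/4]$.

Finally, compare a minimizer with this nearest candidate using (9). The first term of (9) is of order $y^2h_j\kappa_j$, and the others are $\widetilde O((1+y)h_j\kappa_j)$. The minimizer thus satisfies $y^2=\widetilde O(1+y)$, so $y=\widetilde O(1)$. ∎

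For a node $A$ of $T$, let $A^0$ be the node in the same position in $T^0$. Write $\hat s$ and $s^0$ for their thresholds, and let $e_j$ be the largest value of $\operatorname{dist}(A,A^0)$ at level $j$. As long as the fitted nodes are regular, Lemmas 5 and 6 give

$$e_{j+1}\le(1+Ch_j)e_j+\widetilde O(\delta_j).$$

We have $\sum_jh_j<\infty$, $\delta_j\le\delta$ and $\delta\le n^{-c}h$. Induction therefore shows that all fitted nodes are regular and that $T$ has $L$ leaves. It also gives a constant $C_1\ge1$ such that, at every internal node,

$$|\hat s-s^0|\le\rho:=\delta\log^{C_1}n.\tag{10}$$

### C.3 Establishing the Bias Expansion

*Proof of Theorem 1.* The argument has five steps. The first two express the bias through the labeled mass between each fitted cut and its population counterpart. The last three compute the total of these masses.

**1. Decomposing the estimator.** Let $g_T=\sum_B\pi_B\mathbf 1_B$, summed over the leaves of $T$, and define $g_0$ in the same way from $T^0$. Let $\bar f_B$ be the labeled mean of $f$ in $B$. Since $\int g_T=\mathbb E[R]$, we have the identity

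$$\begin{aligned}\hat\mu_T-\mu={}&\nu(R-g_T)+\tilde\nu(\lambda f+g_T)+\sum_B(\tilde p_B-\hat p_B)(\bar R_B-\pi_B)\\&+(\hat\lambda-\lambda)\Big(\frac1N\sum_{i=1}^Nf(\widetilde X_i)-\sum_B\tilde p_B\bar f_B\Big).\end{aligned}\tag{11}$$

By (5) and (6), the third term is $\widetilde O(L/n)=o(\delta^2)$. Every leaf has zeroth side $[0,1]$, so $\bar f_B=1/2+\widetilde O(\sqrt{L/n})$ and the fourth term is $\widetilde O(\sqrt L/n)$. The function $g_0$ is deterministic, and $\|g_0-\pi\|_\infty=O(h)\to0$. Chebyshev's inequality now gives

$$\hat\mu_T-\mu=\nu(R-\pi)-(\nu-\tilde\nu)(g_T-g_0)+o_p(n^{-1/2}+\delta^2).\tag{12}$$

Similarly, (6) gives $n\hat\sigma_T^2=\sum_B|B|v_B+o(1)\to v$.

**2. Reducing to thin slabs.** Write

$$g_T-g_0=\sum_{B,B'}(\pi_B-\pi_{B'})\mathbf 1_{B\cap B'},$$

where $B$ and $B'$ range over the leaves of $T$ and $T^0$. Each leaf meets $O(1)$ leaves of the other tree, and each nonzero term has coefficient $O(h)$.

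The terms with $B'=B^0$ have coefficients $O(\rho)$. Their total contribution to $\nu(g_T-g_0)$ is $\widetilde O(L\rho\kappa/\sqrt\tau)=\widetilde O(\sqrt\tau\,\delta^2)$.

Assign every other term to the node $A$ at which the paths to $B$ and $B'$ separate. Let $\Gamma_A$ be the sum of the terms assigned to $A$. Their boxes partition the slab $\{x\in A\cap A^0:\iota_{\hat s,s^0}(x)\ne0\}$. If $A$ has level $j$, there are $O((h_j/h)^{d-1})$ such boxes, each of volume $O(\rho h^{d-1})$. Hence

$$\sum_{A\text{ at level }j}|\nu(\Gamma_A)|=\widetilde O\big(2^j(h_j/h)^{d-1}h\kappa\big)=\widetilde O\big(2^{-(D-j)/d}\delta^2\big).\tag{13}$$

Thus $\nu(g_T-g_0)=\widetilde O(\delta^2)$. The same argument gives $\tilde\nu(g_T-g_0)=\widetilde O(n^{-1/4}\delta^2)$.

If $L\le n^{1/8}$, then $\delta^2\le n^{-7/12}$ and the theorem follows. By passing to subsequences, we may assume from now on that $L>n^{1/8}$. In particular, $h\le n^{-c}$.

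Call the last $\lceil C_2\log\log n\rceil$ internal levels *deep*. For $C_2$ large, (13) shows that the other levels contribute $o(\delta^2)$. They also contribute $o(\delta^2)$ to (3). At deep levels, $h_j,\delta_j,\kappa_j$ agree with $h,\delta,\kappa$ up to powers of $\log n$.

Write $\Lambda_A$ for $\Lambda_{A^0}$. We claim that each deep node satisfies

$$-\nu(\Gamma_A)=\Lambda_A\,\nu\big(\mathbf 1_{A\cap A^0}\,\iota_{\hat s,s^0}\big)+O(n^{-c}h\kappa).\tag{14}$$

To prove this, bisect $A^0$ exactly in the coordinates $k(j),\dots,k(D-1)$ to form a product grid. By Lemma 5(a) and (10), every leaf below $A$ or $A^0$ is within distance $\rho'=\rho+Ch_j^2=O(n^{-c}h)$ of its grid cell. If $B\cap B'$ occurs in $\Gamma_A$, the two corresponding cells therefore touch, and they lie on opposite sides of the first bisection. There are two cases.

- If the cells share a facet, then $\pi_B-\pi_{B'}=-\operatorname{sign}(\hat s-s^0)\Lambda_A+O(\rho')$.
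- Otherwise $B\cap B'$ has width $O(\rho')$ in a second coordinate, so $\nu(\mathbf 1_{B\cap B'})=O(n^{-c}\kappa)$.

In both cases, replacing the coefficient by $-\operatorname{sign}(\hat s-s^0)\Lambda_A$ costs $O(n^{-c}h\kappa)$. There are $\widetilde O(1)$ terms, which proves (14).

**3. Making the nodes conditionally independent.** Define an auxiliary tree by the same recursion as PART, with one change. At a level-$j$ node it considers only candidates in coordinate $k(j)$ within $\rho$ of $s^0$, and it cuts at $s^0$ if none is admissible. By (10), this tree equals $T$ on $\mathcal E$. Its nodes are within $\rho$ of those of $T^0$ for every sample. We use it for the rest of the proof.

The *core* $A^{\mathrm{in}}$ consists of the points of $A^0$ at distance more than $\rho$ from its faces in coordinates $1,\dots,d$. Cores are deterministic. For a deep level $j$, let $\mathcal F_j$ be generated by:

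- the unlabeled sample and all pairs $(X_i^{(0)},R_i)$;
- for each labeled point, the level-$j$ core that contains it, or its exact position if it lies in no such core.

The residuals are $\mathcal F_j$-measurable. Every candidate child examined at a level smaller than $j$ either contains a given core or is disjoint from it. Therefore the level-$j$ nodes $A$, and their thresholds $s^*=s^*(A)$, are $\mathcal F_j$-measurable. Lemma 5(c) gives $|s^0-s^*|\le2\rho$, so $|\hat s-s^*|\le3\rho$.

Given $\mathcal F_j$, the labeled points remain independent. Fix a level-$j$ node and put $k=k(j)$. For $r\in\{0,1\}$, let $n_r$ be the number of points in its core with $R_i=r$. Their $k$th coordinates are conditionally i.i.d., with the distribution function $F^r$ of $X^{(k)}$ given $X\in A^{\mathrm{in}}$ and $R=r$. For $|t|\le3\rho$, define

$$Z_r(t)=\frac1n\sum_{i:\,X_i\in A^{\mathrm{in}},\,R_i=r}\Big(\iota_{s^*+t,s^*}(X_i)-F^r(s^*+t)+F^r(s^*)\Big).$$

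These processes are conditionally centered. They are conditionally independent across $r$ and across nodes at level $j$.

For either $A'=A$ or $A'=A\cap A^0$, we have on $\mathcal E$

$$\nu\big(\mathbf 1\{R=r\}\mathbf 1_{A'}\,\iota_{s^*+t,s^*}\big)=Z_r(t)+O(n^{-c}\kappa).\tag{15}$$

Indeed, replacing $A'$ by the core removes $O(1)$ boxes of volume $O(\rho^2h_j^{d-2})$ from the slab, and (6) bounds their contribution. Changing to the conditional centering then costs

$$\nu\big(\mathbf 1\{R=r\}\mathbf 1_{A^{\mathrm{in}}}\big)\cdot O(\rho/h_j)=\widetilde O(\kappa\sqrt\tau).$$

Put $Z_A=Z_0+Z_1$, $\hat t=\hat s-s^*$ and $t^0=s^0-s^*$. Combining (13)–(15),

$$-\nu(g_T-g_0)=\sum_{A\text{ deep}}\Lambda_A\{Z_A(\hat t)-Z_A(t^0)\}+o(\delta^2).\tag{16}$$

**4. Analyzing one cut.** To evaluate $Z_A$ at the selected threshold, we use the standard device of adding a multiple of it to the objective and comparing minimum values. Abbreviate $a=a_{A^0}$, $b=b_{A^0}$ and $p=\pi_{A^0}$. For fixed $\theta\in[-1,1]$, set

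$$H_A(\theta)=\inf_{|t|\le3\rho}\Big\{\frac{ab}{4}t^2+\sum_{r=0}^1(r+1-3p+\theta)Z_r(t)\Big\}.$$

Divide (9) by $2\Delta^*$, and apply Lemma 5(b) and (15). Uniformly over $|t|\le3\rho$,

$$\frac{V(k,s^*+t)-V(k,s^*)}{2\Delta^*}=\frac{ab}{4}t^2+\sum_{r=0}^1(r+1-3p)Z_r(t)+O(n^{-c}\kappa).$$

Every threshold in this window is within $4n^{-1/3}=O(n^{-c}\delta)$ of an admissible candidate in the window. By (6) and (15), such a move changes the right side by $O(n^{-c}\kappa)$. Thus $\hat t$ attains $H_A(0)$ up to that error. Evaluating the objective of $H_A(\theta)$ at $\hat t$ gives, on $\mathcal E$,

$$\theta Z_A(\hat t)\ge H_A(\theta)-H_A(0)-O(n^{-c}\kappa).\tag{17}$$

We now compute the conditional moments of $H_A(\theta)$. Let $\mathcal E_j$ be the event that (6) holds for the level-$j$ cores and $\psi\in\{1,R\}$. This event contains $\mathcal E$ and belongs to $\mathcal F_j$. Put $p_1=p$ and $p_0=1-p$. On $\mathcal E_j$,

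$$n_r\{F^r(s^*+t)-F^r(s^*)\}=nap_rt\,(1+O(n^{-c})).\tag{18}$$

Apply (2) conditionally to each group of $n_r$ points. Write each Brownian bridge as a Brownian motion minus a linear function. This yields independent two-sided Brownian motions $\mathbb W_0,\mathbb W_1$ such that

$$\sup_{|t|\le3\rho}\big|Z_r(t)-n^{-1}\mathbb W_r(nap_rt)\big|$$

has conditional $L^2$ norm $O(n^{-c}\kappa)$. There are three errors to check:

- The coupling (2) contributes $O(\log n/n)$.
- The linear part of the bridge contributes $O(\sqrt{n_r}\,\rho/(nh_j))=\widetilde O(\kappa\sqrt\tau)$.
- The relative time error in (18) acts on an interval of length $O(na\rho)=\widetilde O(n^2\kappa^2)$. By the Brownian modulus of continuity, it contributes $O(n^{-c}\kappa)$.

The approximating noise in $H_A(\theta)$ is a two-sided Brownian motion with variance $a\omega_A(\theta)/n$ per unit time, where

$$\omega_A(\theta)=\sum_rp_r(r+1-3p+\theta)^2=p(1-p)+(1-2p+\theta)^2.$$

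The time scale in (1) is here of order $\delta_j$, and $\rho/\delta_j\ge\log n$. The rescaled window therefore expands to the whole line, uniformly over deep nodes. By (1) and monotone convergence, on $\mathcal E_j$,

$$\begin{aligned}\mathbb E[H_A(\theta)\mid\mathcal F_j]&=-\mathfrak m\,(4a/b)^{1/3}n^{-2/3}\omega_A(\theta)^{2/3}+o(\kappa_j),\\ \mathbb E[H_A(\theta)^2\mid\mathcal F_j]&=O(\kappa_j^2).\end{aligned}\tag{19}$$

**5. Summing over the cuts.** At a fixed deep level, the variables $H_A(\theta)$ are conditionally independent. So are the variables $Z_A(t^0)$. Since $t^0$ is $\mathcal F_j$-measurable, the latter are conditionally centered, with variance $\widetilde O(\kappa^2)$ on $\mathcal E_j$.

For either family, the sum over the level with weights $\Lambda_A$ has conditional standard deviation $\widetilde O(\sqrt L\,h\kappa)=O(n^{-c}\delta^2)$ on $\mathcal E_j$. By Chebyshev's inequality and a union bound over the deep levels, we may replace these sums by their conditional means at a total cost of $o_p(\delta^2)$. In particular,

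$$\sum_{A\text{ deep}}\Lambda_AZ_A(t^0)=o_p(\delta^2).\tag{20}$$

The errors in (19) add up to $o(\delta^2)$, because $\sum_{j<D}2^jh\kappa_j=O(\delta^2)$. Moreover,

$$\omega_A(\theta)^{2/3}-\omega_A(0)^{2/3}=\frac43\,\frac{1-2p}{(1-3p+3p^2)^{1/3}}\,\theta+O(\theta^2).$$

Multiply (17) by $\Lambda_A$, sum over the deep nodes, and compare with (3). For each fixed $\theta$,

$$\theta\Big(\sum_{A\text{ deep}}\Lambda_AZ_A(\hat t)+\mathcal B_n\Big)\ge-C\theta^2\delta^2-o_p(\delta^2).$$

Use this for both signs of $\theta$, and then let $|\theta|\downarrow0$. We obtain

$$\sum_{A\text{ deep}}\Lambda_AZ_A(\hat t)=-\mathcal B_n+o_p(\delta^2).$$

Substituting this and (20) into (16), and then into (12), proves the theorem. ∎

### C.4 Other Choices of Tree

*Proof of Proposition 3.* For (a), apply (11) to $T^0$. Given the unlabeled sample and the leaf memberships of the labeled points, the third term is centered. With probability tending to one, its conditional variance is at most

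$$\sum_B\frac{(\tilde p_B-\hat p_B)^2}{n\hat p_B}=\widetilde O(L/n^2)=o(1/n).$$

The fourth term is $\widetilde O(\sqrt L/n)=o(n^{-1/2})$. Hence the error is $\nu(R-\pi)+o_p(n^{-1/2})$. The variance estimate is consistent as in Step 1.

For (b), the CART criterion is $\hat p_A$ times the first two terms of (4). The exclusion of unbalanced cuts and of other coordinates in Lemma 6 is therefore unchanged. In (7), the unlabeled term disappears and $\phi_B$ becomes $(1-2\pi_B)(R-\pi_B)+v_B$. The right side of (8) becomes $2\Delta(R-\bar\pi)$.

The rest of the proof applies with $r-p$ in place of $r+1-3p$. Now $\omega_A(\theta)=p(1-p)+\theta^2$, whose derivative at zero vanishes. Step 5 thus gives $\sum_A\Lambda_AZ_A(\hat t)=o_p(\delta^2)$. ∎

## D General Models: Construction and Analysis

*Proof of Theorem 4.* We begin with distributions whose deep splits are tied, and then break the ties by amounts too small to detect.

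**1. A family of distributions.** Let $\operatorname{dig}_i(t)$ be the $i$th binary digit of $t$. For a sequence $1/4\ge\eta_1\ge\eta_2\ge\dots\ge0$, define

$$\pi(x)=\frac18+\sum_{k=1}^3\sum_{i\ge1}\beta_{k,i}2^{-i}\operatorname{dig}_i(x^{(k)}),\qquad\beta_{k,i}=\frac{1+(3-k)\eta_i}{16}.$$

Then $1/8\le\pi\le3/8$.

Consider a dyadic box whose $k$th side has length $w=2^{-(i-1)}$. On that side, summation by parts writes the $k$th summand of $\pi$ as a constant plus a nonnegative combination of $t$ and the staircases $2^{-l}\lfloor2^lt\rfloor$, $l\ge i$. The weights sum to $\beta_{k,i}$.

For the function $t$, the difference of child means is $\Delta(u)=w/2$. For a staircase, $u(1-u)\Delta(u)$ is the piecewise linear interpolant of the concave function $u(1-u)w/2$, with a knot at $1/2$. For $\pi$ it follows that $0\le\Delta(u)\le\beta_{k,i}w/2$, with equality on the right at $u=1/2$.

The gain $u(1-u)\Delta(u)^2$ is thus uniquely maximized at the midpoint, with value $(\beta_{k,i}w)^2/16$. All the $\beta_{k,i}$ are within a factor $3/2$ of each other, so a longest side among coordinates $1,2,3$ is cut. If $\eta_i>0$, the smallest such coordinate wins strictly.

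Consequently, if every $\eta_i$ is positive, the population tree bisects coordinates $1,2,3$ cyclically and has a unique best cut at each node. These cuts belong to the prescribed grid. The regularity conditions of [14] then hold at every fixed depth.

**2. The limit with ties at the last level.** Fix $q$ and positive $\eta_1,\dots,\eta_q$. Let $P^{(q)}$ be the distribution with $\eta_i=0$ for $i>q$. Take $D=3q+1$ and let $n\to\infty$.

The population nodes at level $3q$ are $8^q$ cubes in coordinates $1,2,3$, each of mass $p=8^{-q}$. On each cube, $\pi$ is affine with equal slopes. The three midpoint cuts are tied, with $\Delta=2^{-q}/32$.

There are finitely many candidate scores, and each is consistent. With probability tending to one, PART therefore follows the population tree for $3q$ levels and then selects one of the three tied cuts in each cube. Replacing empirical quantiles by their dyadic limits changes the relevant empirical masses and moments by $O_p(N^{-1/2})=o_p(n^{-1/2})$. We may thus treat the thresholds as exactly dyadic.

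For a cube $A$, let $\chi_{A,k}$ equal $1$ on its upper half in coordinate $k$, $-1$ on its lower half, and $0$ elsewhere. Define

$$\xi_{A,k}=\sqrt{n/p}\;\nu(\chi_{A,k}),\qquad\zeta_{A,k}=\sqrt{n/p}\;\nu\big((R-\pi_A)\chi_{A,k}\big).$$

Equations (7), (8) and (11) do not use smoothness of $\pi$. By (7) and (8), the selected coordinate $\hat k_A$ maximizes

$$(1-2\pi_A)\xi_{A,k}+\zeta_{A,k}+o_p(1).$$

By (11),

$$\sqrt n(\hat\mu_T-\mu)=\sqrt n\,\nu\Big(R-\sum_A\pi_A\mathbf 1_A\Big)-\frac{\Delta\sqrt p}{2}\sum_A\xi_{A,\hat k_A}+o_p(1).\tag{21}$$

The first term and all the $\xi_{A,k},\zeta_{A,k}$ converge jointly to centered Gaussian variables, for which we keep the same notation. The first term and each $\zeta_{A,k}$ have variance at most $1/4$. The $\xi_{A,k}$ are independent standard normals.

The family $\xi$ is also independent of the family $\zeta$. Covariances between different cubes vanish because the supports are disjoint and $\mathbb E[\chi_{A,k}]=0$. Within a cube, $\mathbb E[(\pi-\pi_A)\chi_{A,k}\chi_{A,l}]=0$ by reflection through its center.

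The limiting maximizers are almost surely unique, so the continuous mapping theorem applies to (21).

**3. The limiting coverage is small.** Work in the Gaussian limit and condition on $\zeta$. The variables $\xi_{A,\hat k_A}$ are then independent across cubes, with second moments at most $3$. Up to null sets, the event $\{\hat k_A=k\}$ equals $\{\xi_{A,k}>t_k\}$, where

$$t_k=\max_{l\ne k}\Big\{\xi_{A,l}+\frac{\zeta_{A,l}-\zeta_{A,k}}{1-2\pi_A}\Big\}$$

is independent of $\xi_{A,k}$. Therefore

$$\mathbb E[\xi_{A,\hat k_A}\mid\zeta]=\sum_{k=1}^3\mathbb E[\Phi'(t_k)\mid\zeta]>0.$$

Fix $x>0$. Since $1-2\pi_A\ge1/4$, this mean is at least some $c(x)>0$ whenever $\max_k|\zeta_{A,k}|\le x$. By Markov's inequality, at least half of the cubes satisfy that condition, except with probability $3/(2x^2)$. Chebyshev's inequality then gives

$$\Pr\Big(\sum_A\xi_{A,\hat k_A}<\frac{c(x)}{4p}\Big)\le\frac{3}{2x^2}+\frac{48p}{c(x)^2}.$$

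Outside this event, the term subtracted in (21) is at least $c(x)2^{q/2}/256$. Meanwhile, $n\hat\sigma_T^2$ converges in probability to a constant no larger than $1/4$. Letting first $q$ and then $x$ tend to infinity, we obtain numbers $\alpha_q\to0$ such that

$$\limsup_{n\to\infty}P^{(q)}\big(|\hat\mu_T-\mu|\le z\hat\sigma_T+1/n\big)\le\alpha_q.\tag{22}$$

These numbers do not depend on the choice of $\eta_1,\dots,\eta_q$.

**4. Breaking all the ties.** Start with $\eta_1=1/4$. Given $\eta_1,\dots,\eta_q$, choose $n_q>n_{q-1}$ so large that $\overline D_{n_q}\ge3q+1$ and the probability in (22) at $n=n_q$ is at most $\alpha_q+1/q$. Then set

$$\eta_{q+1}=\min\{\eta_q,\ 1/(qn_q)\}.$$

Let $P$ be the distribution defined by the whole sequence. Every $\eta_i$ is positive, so $P$ satisfies the regularity conditions at each fixed depth.

The functions $\pi$ under $P$ and $P^{(q)}$ differ uniformly by at most $\eta_{q+1}$. The two target means therefore differ by at most $1/n_q$, and the two laws of the data at $n=n_q$ are within $1/q$ in total variation. Hence

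$$P\big(\mu\in I_{n_q,\,3q+1}\big)\le\alpha_q+2/q\longrightarrow0.\qquad∎$$
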